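# A SHORT PROOF OF WATANABE'S CONVERGENCE THEOREM FOR SQUARE-INTEGRABLE DISCRIMINANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Watanabe [11] studied a recursive kernel estimate $D_n$, with gains $a_n$ and bandwidths $h_n$, of the optimal discriminant function $D$ of a two-class problem on $R^N$. It generalizes the estimate of Wolverton and Wagner [12]. His main result, Theorem 3.1 of [11], assumes a bounded density as kernel, $a_n\to0$, $h_n\to0$ and $\sum a_n=\infty$. It asserts that $\int(D_n-D)^2$ tends to zero in mean if $a_nh_n^{-N}\to0$, and both in mean and almost surely if $\sum a_n^2h_n^{-N}<\infty$.

We give a short proof under the same conditions on the kernel, gains and bandwidths, assuming of the class densities only that $D\in L^2$. The theorem is stated in [11] for continuous densities, from which $D$ is taken to be bounded. That inference is invalid, and continuity alone is not enough (see the Note in § 3). The condition $D\in L^2$ holds whenever $D$ is bounded, and it is necessary for the conclusion. We therefore obtain the theorem in every case in which it is true.

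The proof in [11] uses Scheffé's theorem, Parzen's lemma, separate $L^1$ and uniform bounds on the bias, and a convergence theorem of Braverman and Rozonoer. Standard tools give shorter proofs. The shortest we know treat the bias by an $L^2$ approximate identity and a lemma on averages. They then treat $D_n-ED_n$ by one of the following:

- the Robbins–Siegmund theorem [9];
- Kolmogorov's theorem on random series in Hilbert space, followed by Kronecker's lemma;
- Ville's inequality for a compensated supermartingale, as in Neri, Pischke and Powell [8].

We keep the approximate identity and the lemma on averages, and remove the need for a maximal inequality or a convergence theorem for martingales or series. We run the noise recursion and reset it to zero whenever its norm exceeds $\varepsilon$. Each reset discards at least $\varepsilon^2$ of squared norm, while the noise supplies only a finite expected total. So there are finitely many resets, and after the last one the error stays within $\varepsilon$ of a noiseless average. No conditional expectation or stopping time is used, and the almost sure part does not depend on the mean part.

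The device has antecedents. Without damping, the count of resets is a count of $\varepsilon$-fluctuations of a martingale, a known subject (Chashka [1], Kachurovskii [5]). Chen and Zhu [2] (see also [6]) reset the algorithm itself when it leaves an expanding compact set. Tsitsiklis [10] subtracts an auxiliary noise recursion started from zero at a late time. Our contribution is to use resets in a small ball as the whole probabilistic argument for almost sure convergence. We claim no novelty for the conclusions. For Bayes risk consistency of recursive kernel rules without continuity, see Devroye and Wagner [4]. For finer asymptotics under smoothness assumptions, see Mokkadem, Pelletier and Slaoui [7].

Section 2 contains the setting and the lemmas. Section 3 proves the main theorem and deduces asymptotic optimality for arbitrary densities. Section 4 shows that the same argument gives the rates of [11], under the smoothness and step-size conditions used there and with $D$ bounded. One exponent, which we read as a misprint, is corrected.

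## § 2. The formulation of the problem and Preliminaries.

Let $(X_n,\Theta_n)$, $n\ge1$, be independent and identically distributed. The label $\Theta_n$ equals $A$ or $B$ with probabilities $q_A$, $q_B$, and given the label, $X_n$ has density $f_A$ or $f_B$ on $R^N$. The optimal discriminant function is
$$D=q_Af_A-q_Bf_B .$$
A function $g$ classifies $x$ as $A$ when $g(x)\ge0$, and as $B$ otherwise. Its probability of error is
$$R(g)=q_B+\int_{\{g<0\}}D. \tag{2.1}$$

DEFINITION. A sequence of estimates $D_n$ is *AO(I)* if $E|R(D_n)-R(D)|\to0$, and *AO(II)* if $R(D_n)\to R(D)$ almost surely.

We write $\|\cdot\|_p$ for the norm of $L^p(R^N)$, and $\|\cdot\|=\|\cdot\|_2$. If $V$ and $\zeta$ are independent random elements of $L^2$ with finite second moments and $E\zeta=0$, then $E\langle V,\zeta\rangle=0$, so
$$E\|V+\zeta\|^2=E\|V\|^2+E\|\zeta\|^2. \tag{2.2}$$

Throughout, the gains satisfy

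(A) $\quad a_n>0,\quad a_n\to0,\quad \sum a_n=\infty$.

In particular $a_n\le1$ for large $n$. The first lemma is standard.

LEMMA 2.1. *Let $u_n\ge0$ and $\delta_n\to0$. If $u_n\le(1-a_n)u_{n-1}+a_n\delta_n$ for all large $n$, then $u_n\to0$.*

PROOF. Given $\varepsilon>0$, there is an $m$ such that $a_n\le1$ and $u_n-\varepsilon\le(1-a_n)(u_{n-1}-\varepsilon)$ for $n>m$. Hence $u_n-\varepsilon\le u_m\prod_{k=m+1}^n(1-a_k)$, which tends to zero by (A). ∎

LEMMA 2.2 (resetting). *Let $\zeta_n$ be independent random elements of $L^2$ with $E\zeta_n=0$ and $\sum E\|\zeta_n\|^2<\infty$. Let $c_n$ be constants with $|c_n|\le1$ for large $n$, and let $\varepsilon>0$. Then there are random linear combinations $Z_n$ of $\zeta_1,\dots,\zeta_n$ such that $\|Z_n\|\le\varepsilon$ for all $n$ and, almost surely,*
$$Z_n=c_nZ_{n-1}+\zeta_n\quad\text{for all large }n .$$

PROOF. Changing finitely many $c_n$, we may assume $|c_n|\le1$ for all $n$. Put $Z_0=0$ and
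$$Y_n=c_nZ_{n-1}+\zeta_n,\qquad Z_n=\begin{cases}Y_n&\text{if }\|Y_n\|\le\varepsilon,\\ 0&\text{otherwise.}\end{cases}$$
In either case $\|Z_n\|^2+\varepsilon^2\mathbf 1\{Z_n\ne Y_n\}\le\|Y_n\|^2$. Since $Z_{n-1}$ is independent of $\zeta_n$, (2.2) gives
$$E\|Z_n\|^2+\varepsilon^2P[Z_n\ne Y_n]\le E\|Z_{n-1}\|^2+E\|\zeta_n\|^2 .$$
Summing over $n$, we get $\varepsilon^2\sum P[Z_n\ne Y_n]\le\sum E\|\zeta_n\|^2<\infty$. The number of resets has finite expectation, so it is almost surely finite. ∎

The last lemma, also standard, is needed only for the rates. Call a positive sequence $s_n$ *admissible* if, for some $0<\alpha\le1$,
$$(1-a_n)s_{n-1}\le(1-\alpha a_n)s_n\quad\text{for all large }n .$$
The sum of two admissible sequences is admissible, with the smaller $\alpha$.

LEMMA 2.3. *Let $u_n\ge0$ and let $s_n$ be admissible. If $u_n\le(1-a_n)u_{n-1}+Ca_ns_n$ for all large $n$, then $u_n=O(s_n)$.*

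PROOF. For large $n$,
$$\frac{u_n}{s_n}\le(1-\alpha a_n)\frac{u_{n-1}}{s_{n-1}}+\alpha a_n\frac C\alpha\le\max\Big\{\frac{u_{n-1}}{s_{n-1}},\frac C\alpha\Big\}.\qquad ∎$$

## § 3. Convergences.

From now on we assume

(K) $\quad K$ is a bounded Borel probability density on $R^N$;

(H) $\quad h_n>0$ and $h_n\to0$.

The decay condition (K4) of [11] is not needed. Put $\kappa=\int K^2<\infty$ and $v_n=a_n^2h_n^{-N}$.

LEARNING ALGORITHM. With $\rho(A)=1$ and $\rho(B)=-1$, let
$$\xi_n(x)=\rho(\Theta_n)\,h_n^{-N}K\Big(\frac{x-X_n}{h_n}\Big),\qquad D_0=0,\qquad D_n=(1-a_n)D_{n-1}+a_n\xi_n .$$

Write $\Delta_n=D_n-D$ for the error, $b_n=E\xi_n-D$ for the bias of one observation, and $\eta_n=\xi_n-E\xi_n$ for its noise. Then
$$\Delta_n=(1-a_n)\Delta_{n-1}+a_nb_n+a_n\eta_n. \tag{3.1}$$
The $\eta_n$ are independent, have mean zero and lie in $L^1\cap L^2$. Moreover
$$E\|a_n\eta_n\|^2\le E\|a_n\xi_n\|^2=\kappa v_n. \tag{3.2}$$

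Let $p\in\{1,2\}$, suppose $D\in L^p$, and put $\omega_p(y)=\|D(\cdot-y)-D\|_p^p$. This function is bounded, and it tends to zero as $y\to0$ by continuity of translation. Since $b_n(x)=\int K(z)\,[D(x-h_nz)-D(x)]\,dz$, Jensen's inequality and dominated convergence give
$$\|b_n\|_p^p\le\int K(z)\,\omega_p(h_nz)\,dz\longrightarrow0. \tag{3.3}$$

THEOREM 3.1. *Assume (A), (K), (H) and $D\in L^2$.*

(i) *If $a_nh_n^{-N}\to0$, then $E\|D_n-D\|^2\to0$.*

(ii) *If $\sum a_n^2h_n^{-N}<\infty$, then $E\|D_n-D\|^2\to0$ and $\|D_n-D\|\to0$ almost surely.*

PROOF. *Convergence in mean.* Put $u_n=E\|\Delta_n\|^2$. By (3.1), (2.2), (3.2) and the convexity of $\|\cdot\|^2$,
$$u_n\le(1-a_n)u_{n-1}+a_n\|b_n\|^2+\kappa v_n\quad\text{for large }n. \tag{3.4}$$
In case (i), $v_n=o(a_n)$, so Lemma 2.1 applies to $u_n$. In case (ii), put $t_n=\kappa\sum_{k>n}v_k$, which tends to zero. Then (3.4) reads
$$u_n+t_n\le(1-a_n)(u_{n-1}+t_{n-1})+a_n\big(\|b_n\|^2+t_{n-1}\big),$$
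so Lemma 2.1 applies to $u_n+t_n$.

*Almost sure convergence.* Fix $\varepsilon>0$. By (3.2), Lemma 2.2 provides $Z_n$ with $\|Z_n\|\le\varepsilon$ such that, almost surely,
$$Z_n=(1-a_n)Z_{n-1}+a_n\eta_n\quad\text{for all large }n. \tag{3.5}$$
Subtracting this from (3.1) removes the noise: $W_n=\Delta_n-Z_n$ satisfies
$$W_n=(1-a_n)W_{n-1}+a_nb_n\quad\text{for all large }n. \tag{3.6}$$
Lemma 2.1, applied on each such sample path to $\|W_n\|$, gives $\|W_n\|\to0$. Hence $\limsup\|\Delta_n\|\le\varepsilon$ almost surely. Now take $\varepsilon=1,\frac12,\frac13,\dots$ ∎

We turn to the probability of error. By (2.1), $R(D_n)-R(D)$ is the integral of $|D|$ over the set where the two rules disagree. On that set $|D|\le|\Delta_n|$. So for any decomposition $\Delta_n=W_n+Z_n$ and any Borel set $S$ of finite volume,
$$0\le R(D_n)-R(D)\le\|W_n\|_1+\operatorname{vol}(S)^{1/2}\|Z_n\|+\int_{S^c}|D|. \tag{3.7}$$

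COROLLARY 3.2. *Assume (A), (K) and (H), and let $f_A,f_B$ be arbitrary densities.*

(i) *If $a_nh_n^{-N}\to0$, then $(D_n)$ is AO(I).*

(ii) *If $\sum a_n^2h_n^{-N}<\infty$, then $(D_n)$ is AO(I) and AO(II).*

PROOF. We always have $D\in L^1$. Thus (3.3) with $p=1$ and Lemma 2.1 give $\|W_n\|_1\to0$ whenever $W_n\in L^1$ satisfies (3.6).

For (i), take $Z_n=D_n-ED_n$, which satisfies (3.5). Then $W_n=ED_n-D$ is nonrandom and satisfies (3.6). By (2.2) and (3.2),
$$E\|Z_n\|^2\le(1-a_n)E\|Z_{n-1}\|^2+\kappa v_n\quad\text{for large }n, \tag{3.8}$$
so $E\|Z_n\|^2\to0$ by Lemma 2.1. Take expectations in (3.7), let $n\to\infty$, and let $S$ increase to $R^N$.

For (ii), take $Z_n$ from Lemma 2.2 as in (3.5); this does not require $D\in L^2$. By (3.7), almost surely
$$\limsup\,\big(R(D_n)-R(D)\big)\le\operatorname{vol}(S)^{1/2}\varepsilon+\int_{S^c}|D| .$$
Let $\varepsilon\to0$, and then let $S$ increase to $R^N$, both along sequences. This proves AO(II), and AO(I) follows by bounded convergence. ∎

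NOTE ON THE HYPOTHESIS. If $D$ is bounded, then $\|D\|^2\le\sup|D|$, so Theorem 3.1 covers the setting of the proof in [11]. If $D\notin L^2$, then $\|D_n-D\|=\infty$ for every $n$, because $D_n\in L^2$.

The latter can happen with smooth densities. Let $N=3$, let $\phi\ge0$ be a nonzero smooth function supported in the unit ball, and let $e$ be a unit vector. Take $f_B$ Gaussian and
$$f_A(x)=c\sum_{k\ge1}k^{-2}4^k\phi\big(2^k(x-3ke)\big),$$
where $c$ is a normalizing constant. The supports of the terms are disjoint. The integrals of $f_A$, $|\nabla f_A|$ and $f_A^2$ are therefore positive multiples of $\sum k^{-2}2^{-k}$, $\sum k^{-2}$ and $\sum k^{-4}2^k$. The last series diverges, so $D\notin L^2$.

## § 4. Rates of Convergences.

In addition to (A), (K) and (H), this section assumes $\int|z|K(z)\,dz<\infty$ and one of the following.

ASSUMPTION 1. The densities are continuous, $D$ is bounded, and $\|f_\theta(\cdot-y)-f_\theta\|_1\le C_0|y|$ for all $y$ and $\theta=A,B$.

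ASSUMPTION 2. The densities are Lipschitz, with constant $C_f$.

These are the assumptions of [11], with the boundedness used there made explicit. It cannot simply be deleted, since the example above satisfies the rest of Assumption 1. Under Assumption 2, $D$ is Lipschitz and integrable, hence bounded.

We have $\omega_2(y)\le\|D(\cdot-y)-D\|_\infty\,\omega_1(y)$. This is at most $2C_0\|D\|_\infty|y|$ under Assumption 1, and at most $2C_f|y|$ under Assumption 2. In both cases (3.3) gives
$$\|b_n\|^2=O(h_n). \tag{4.1}$$

Conditions (4.2) and (4.3) of [11] say precisely that $h_n$ and $a_nh_n^{-N}$ are admissible.

THEOREM 4.1. *Under the assumptions of this section, if $h_n$ and $a_nh_n^{-N}$ are admissible, then*
$$E\|D_n-D\|^2=O\big(h_n+a_nh_n^{-N}\big).$$

PROOF. Insert (4.1) in (3.4), and apply Lemma 2.3 with $s_n=h_n+a_nh_n^{-N}$. ∎

THEOREM 4.2. *Under the assumptions of this section, suppose that $h_n$ is admissible and that, for some $0<\lambda<1$,*
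$$(1-a_n)v_{n-1}^\lambda\le v_n^\lambda\ \text{ for large }n,\qquad\sum v_n^{1-\lambda}<\infty. \tag{4.2}$$
*Then $\|D_n-D\|^2=O(h_n+v_n^\lambda)$ almost surely. Equivalently, for every $\delta>0$ there is a constant $C(\delta)$ such that*
$$P\Big[\|D_n-D\|^2\le C(\delta)\max\{h_n,v_n^\lambda\}\text{ for all }n\ge1\Big]>1-\delta .$$

PROOF. Apply Lemma 2.2 with
$$\varepsilon=1,\qquad \zeta_n=v_n^{-\lambda/2}a_n\eta_n,\qquad c_1=0,\qquad c_n=(1-a_n)(v_{n-1}/v_n)^{\lambda/2}\quad(n\ge2).$$
Its hypotheses hold by (3.2) and (4.2), since $E\|\zeta_n\|^2\le\kappa v_n^{1-\lambda}$ and $c_n^2\le1-a_n$ for large $n$. Multiplying the resulting sequence by $v_n^{\lambda/2}$, we obtain $Z_n$ that satisfies (3.5) and $\|Z_n\|^2\le v_n^\lambda$.

Then $W_n=\Delta_n-Z_n$ satisfies (3.6). By convexity, almost surely,
$$\|W_n\|^2\le(1-a_n)\|W_{n-1}\|^2+a_n\|b_n\|^2\quad\text{for large }n .$$
Now (4.1) and Lemma 2.3 give $\|W_n\|^2=O(h_n)$, which proves the first assertion. Each form of the conclusion says that $\sup_n\|\Delta_n\|^2/\max\{h_n,v_n^\lambda\}$ is almost surely finite. ∎

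THEOREM 4.3. *Suppose in addition that $f_A$ and $f_B$ have bounded supports.*

(i) *Under the hypotheses of Theorem 4.1, $E[R(D_n)-R(D)]=O\big(h_n+(a_nh_n^{-N})^{1/2}\big)$.*

(ii) *Under the hypotheses of Theorem 4.2, $R(D_n)-R(D)=O\big(h_n+v_n^{\lambda/2}\big)$ almost surely.*

PROOF. Let $S$ be a ball containing both supports, so that the last term of (3.7) vanishes. We have $\omega_1(y)\le C_0|y|$ under Assumption 1, and $\omega_1(y)\le2\operatorname{vol}(S)C_f|y|$ under Assumption 2. Hence $\|b_n\|_1=O(h_n)$ by (3.3). By Lemma 2.3, $\|W_n\|_1=O(h_n)$ whenever $W_n\in L^1$ satisfies (3.6).

For (i), use (3.7) with $Z_n=D_n-ED_n$, for which (3.8) and Lemma 2.3 give $E\|Z_n\|^2=O(a_nh_n^{-N})$. For (ii), use (3.7) with the $Z_n$ from the proof of Theorem 4.2. ∎

Formula (4.25) of [11] has the exponent $1/2$ where (ii) has $\lambda/2$. Both the argument and the first example in [11] give $\lambda/2$, so we read $1/2$ as a misprint and do not claim it.

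EXAMPLE. Let $a_n=1/n$ and $h_n=n^{-1/(N+1)}$. Then $a_nh_n^{-N}=h_n$ and $v_n=n^{-(N+2)/(N+1)}$. For $0<s<1$ the sequence $n^{-s}$ is admissible, because $(1-1/n)^{1-s}\le1-(1-s)/n$. It follows that (4.2) holds for $0<\lambda<1/(N+2)$. Under the assumptions of this section, $\|D_n-D\|^2$ is therefore $O(n^{-1/(N+1)})$ in mean, and almost surely $O(n^{-s})$ for every $s<1/(N+1)$.
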